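# A Short Proof of a Corrected Expected-KL Bound for General Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a short proof that the error of the trust-region surrogate is bounded by a multiple of the expected KL divergence between two policies. Li, Clavette and He (2022) stated such a bound for discount factors $\gamma\in[0.5,1)$ and derived an analytical policy update rule from it. Their constant is false at $\gamma=0.5$, as an eight-state example shows, so the bound cannot be proved exactly as printed. We prove a corrected bound for every $\gamma\in[0,1)$ by exponentiating one Bellman equation. It implies the printed bound for $\gamma\ge0.59$ and is within a factor $1.89$ of it on the rest of the printed range. It also lowers the dependence on the discount factor from $(1-\gamma)^{-4}$ to the optimal $(1-\gamma)^{-2}$. In addition, we prove the monotonic improvement theorem for the update rule in full, for every discount factor and without smoothness assumptions.

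## 1. Introduction

Trust-region methods in reinforcement learning improve a policy $\pi$ by maximizing a surrogate for the return of a nearby policy $\pi'$. Their guarantees rest on a bound for the error of this surrogate. The bound behind trust region policy optimization (TRPO) uses the largest KL divergence between the policies over all states (Schulman et al., 2015), whereas implementations control only its average.

Li, Clavette and He (2022), cited below as LCH, address this mismatch with two theorems. Their Theorem 4.1 bounds the error by the expected KL divergence. Their Theorem 4.2 concludes that reweighting a policy by its exponentiated advantage never lowers the return. Most of the work lies in the first theorem. Its proof uses a coupling of trajectories, a perturbation identity for transition kernels, and an inequality for infinite sequences that is proved by induction after a numerical check up to the fifteenth term.

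In this paper, we replace these steps with one observation. After normalization, the Bellman equation for $V_{\pi'}-V_\pi$ is a convex combination, so applying the exponential function turns it into an inequality. In that inequality, a transition under $\pi'$ can be exchanged for a transition under $\pi$ at a cost linear in the KL divergence. Averaging over the states visited by $\pi$ then gives the bound.

Our contributions are: (1) a proof of an expected-KL bound of optimal order in $1-\gamma$ that uses only the inequalities of Jensen and Pinsker; (2) a counterexample showing that the constant of LCH has to be changed at and near $\gamma=0.5$. We also include a direct proof of their Theorem 4.2 along classical lines.

## 2. Related Work

Bounds on the surrogate error go back to Kakade and Langford (2002), who treated mixture policies. Schulman et al. (2015) covered general policies using the maximum divergence over states. Achiam et al. (2017) obtained a bound linear in the expected total variation distance, which leads to the square root of the expected KL divergence. For finite horizons, Y. Li et al. (2025) and Qi et al. (2026) give further bounds in terms of maximum divergences or average total variation. We know of no earlier proof of the LCH bound besides the argument in LCH, and of no earlier counterexample.

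The closest result in form is Lemma 1 of Gurucharan et al. (2026). It is a one-sided bound, with a logarithmic surrogate, in terms of the expected *opposite* divergence $D_{\mathrm{KL}}[\pi\Vert\pi']$. In that direction, the chain rule for relative entropy averages over the states of $\pi$, as desired. For $D_{\mathrm{KL}}[\pi'\Vert\pi]$ it averages over the states of $\pi'$, and this is the difficulty here. Subadditivity of the squared Hellinger distance (Jayram, 2009; Foster et al., 2024, Lemma D.2) handles such a mismatch up to an absolute constant, but we do not need it.

Our tools are classical. Lemma A.1 is the easy half of the variational formula of Donsker and Varadhan (1983), followed by $e^{-t}\ge1-t$. Exponentiated value functions are familiar from risk-sensitive and KL control (Howard and Matheson, 1972; Todorov, 2006). Our part is to apply them to the normalized difference of two value functions.

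## 3. Preliminaries

### 3.1. Markov Decision Process

Consider a Markov decision process (MDP) with discrete or continuous states and actions, transition kernel $p$, bounded reward $r$, initial distribution $\rho_0$ and discount factor $\gamma\in[0,1)$. For a policy $\pi$, let $V_\pi$ and $Q_\pi$ be the usual value functions, let $A_\pi=Q_\pi-V_\pi$, and let $J(\pi)=\mathbb E_{\rho_0}[V_\pi]$. Write $\rho_t^\pi$ for the law of the state at time $t$, and put

$$
d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\rho_t^\pi,\qquad
(P_\pi f)(s)=\mathbb E_{a\sim\pi(\cdot|s),\,s'\sim p(\cdot|s,a)}[f(s')].
$$

For bounded $f$ we have $\mathbb E_{\rho_t^\pi}[P_\pi f]=\mathbb E_{\rho_{t+1}^\pi}[f]$, so telescoping gives

$$
\mathbb E_{d^\pi}[f-\gamma P_\pi f]=(1-\gamma)\,\mathbb E_{\rho_0}[f]. \tag{1}
$$

Given a second policy $\pi'$, define

$$
\bar A(s)=\mathbb E_{a\sim\pi'(\cdot|s)}[A_\pi(s,a)],\qquad \Delta=V_{\pi'}-V_\pi .
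$$

Subtracting $V_\pi+\bar A=\mathbb E_{a\sim\pi'}[r]+\gamma P_{\pi'}V_\pi$ from $V_{\pi'}=\mathbb E_{a\sim\pi'}[r]+\gamma P_{\pi'}V_{\pi'}$ and iterating, we get

$$
\Delta=\bar A+\gamma P_{\pi'}\Delta=\sum_{t\ge0}\gamma^tP_{\pi'}^t\bar A. \tag{2}
$$

### 3.2. Trust Region Method

The surrogate for $J(\pi')$ is

$$
L_\pi(\pi')=J(\pi)+\frac1{1-\gamma}\,\mathbb E_{d^\pi}[\bar A].
$$

Let $\epsilon=\sup_{s,a}|A_\pi(s,a)|$ and $D(s)=D_{\mathrm{KL}}[\pi'\Vert\pi](s)$. Logarithms are natural. Pinsker's inequality states that $\int|\pi'(a|s)-\pi(a|s)|\,da\le\sqrt{2D(s)}$. Since $\mathbb E_{a\sim\pi}[A_\pi(s,a)]=0$, it gives

$$
\bar A(s)^2\le2\epsilon^2D(s). \tag{3}
$$

In this notation, Theorem 4.1 of LCH asserts that for all $\pi,\pi'$ and all $\gamma\in[0.5,1)$,

$$
|J(\pi')-L_\pi(\pi')|\le\frac{b_\gamma\,\epsilon}{1-\gamma}\,\mathbb E_{d^\pi}[D],
\qquad b_\gamma=\frac{\gamma^2}{(1-\gamma)^3}. \tag{4}
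$$

## 4. Expected-KL Bound and Monotonic Improvement Guarantee

Our main result has the form of (4), with a different constant and no restriction on the discount factor.

**Theorem 4.1.** *For all stochastic policies $\pi,\pi'$ and every $\gamma\in[0,1)$,*

$$
|J(\pi')-L_\pi(\pi')|\le\frac{c_\gamma\,\epsilon}{1-\gamma}\,\mathbb E_{d^\pi}[D],
\qquad c_\gamma=\frac{2}{(1-\gamma)\log2}-2. \tag{5}
$$

*Proof.* See Appendix A. The argument exponentiates (2) and averages the result using (1). ∎

**Corollary 4.2.** *The bound (4) holds for every $\gamma\in[0.59,1)$. For $\gamma\in[0.5,0.59)$, it holds after its right-hand side is multiplied by $1.89$.*

*Proof.* Since $2/\log2<2.886$, we have

$$
(1-\gamma)c_\gamma<2\gamma+0.886,
\qquad\text{so}\qquad
\frac{c_\gamma}{b_\gamma}<\Big(2+\frac{0.886}{\gamma}\Big)\frac{(1-\gamma)^2}{\gamma}. \tag{6}
$$

The last expression decreases in $\gamma$. It equals $1.886$ at $\gamma=0.5$ and is below $0.998$ at $\gamma=0.59$. ∎

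Some loss at the lower end of the range is unavoidable, and the order of $c_\gamma$ at the upper end cannot be improved.

**Theorem 4.3.**

*(i) There is an MDP with eight states and two actions, together with a pair of policies, for which (4) fails at $\gamma=0.5$ and at all sufficiently close $\gamma$.*

*(ii) Any constant that can replace $c_\gamma$ in (5) for all MDPs and policies is at least $\dfrac{\gamma}{2(1-\gamma)\log 2}$.*

*Proof.* See Appendix B. Both examples are chains in which one action continues and the other ends the episode. ∎

The update rule is unaffected by the counterexample. Theorem 4.2 of LCH is the case $C=b_\gamma\epsilon$ of the next statement. (If $\epsilon=0$, the update is understood to leave the policy unchanged.)

**Theorem 4.4.** *For any policy $\pi$, any $\gamma\in[0,1)$ and any $C>0$, let*

$$
\pi_{\mathrm{new}}(a|s)=\pi(a|s)\,\frac{e^{A_\pi(s,a)/C}}{Z(s)},\qquad Z(s)=\mathbb E_{a\sim\pi}\big[e^{A_\pi(s,a)/C}\big].
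$$

*Then $V_{\pi_{\mathrm{new}}}\ge V_\pi$ at every state, and hence $J(\pi_{\mathrm{new}})\ge J(\pi)$. Moreover, $\pi_{\mathrm{new}}$ maximizes $L_\pi(\pi')-\frac{C}{1-\gamma}\mathbb E_{d^\pi}[D]$ over all policies $\pi'$.*

*Proof.* See Appendix C. The update makes every term of the series (2) nonnegative. ∎

## 5. Connections with Prior Work

### 5.1. TRPO

For $\gamma\ge0.5$, (6) gives $(1-\gamma)c_\gamma\le4\gamma$. Therefore

$$
|J(\pi')-L_\pi(\pi')|\le\frac{4\gamma\epsilon}{(1-\gamma)^2}\,\mathbb E_{d^\pi}[D]. \tag{7}
$$

This is the TRPO bound as quoted by LCH, with the same constant and with $\max_sD(s)$ replaced by $\mathbb E_{d^\pi}[D]$. In this range, passing from the maximum to the expectation costs nothing.

### 5.2. The Argument of Li, Clavette and He

The proof of Lemma A.4 in LCH gains a spurious factor of $\gamma$. In their notation, it reaches the expression

$$
(1-\gamma)\Big[\int\mu_{\pi'}(s'|\tilde s)\,\nu^0_\pi(\tilde s|s)\,d\tilde s-\int\nu^0_{\pi'}(s'|\bar s)\,\mu_\pi(\bar s|s)\,d\bar s\Big].
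$$

Because $\nu^0$ is a Dirac kernel, this equals $(1-\gamma)[\mu_{\pi'}(s'|s)-\mu_\pi(s'|s)]$. It is evaluated there with the prefactor $(1-\gamma)/\gamma$ instead.

Correcting this step alone would change $b_\gamma$ to $\gamma/(1-\gamma)^3$. That version of their theorem follows from (7) on the whole range $[0.5,1)$, since $4\le(1-\gamma)^{-2}$ there.

### 5.3. Policy Iteration

The proof of Theorem 4.4 is the policy improvement argument of Howard (1960), together with the Gibbs variational principle. LCH outline the improvement argument for discrete actions in their Section 5.2. It also appears in the analysis of natural policy gradient by Agarwal et al. (2021). We claim no novelty for it.

## 6. Limitations and Discussions

### 6.1. Discount Factors Between 0.5 and 0.59

The printed bound (4) is false near $0.5$ and true from $0.59$ onward. We do not determine exactly which intermediate discount factors satisfy it. For these, our constant exceeds the printed one by a factor of at most $1.89$.

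### 6.2. Tightness of the Constant

LCH ask in their Section 6.1 for a bound with better dependence on $\gamma$. Theorem 4.1 provides one: at $\gamma=0.99$, for example, $b_\gamma=980100$ while $c_\gamma<287$. By Theorem 4.3(ii) and the estimate $(1-\gamma)c_\gamma\le4\gamma$, our constant is within a factor $8\log2<6$ of the best possible for all $\gamma\ge0.5$. We do not know the best constant.

## 7. Conclusion

We have derived an expected-KL bound on the surrogate error from a single exponentiated Bellman equation. The result corrects the bound of LCH near $\gamma=0.5$, strengthens it for $\gamma\ge0.59$, and has the optimal order as $\gamma\to1$. Their monotonic improvement guarantee holds as stated, and in fact for every positive temperature $C$.

## Appendix A. Proof of the Expected-KL Bound

We first bound the cost of exchanging $\pi'$ for $\pi$ in one transition. We then apply this to the exponential of the Bellman equation (2). Throughout, $\ell=\log2$.

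**Lemma A.1.** *If $y$ is a bounded function of the state with $y\le\ell$, then at every state*

$$
e^{P_{\pi'}y}\le P_\pi e^y+2D.
$$

*Proof.* Fix $s$. We may assume $D(s)<\infty$. Draw $a\sim\pi'(\cdot|s)$ and $s'\sim p(\cdot|s,a)$. Then

$$
(P_\pi e^y)(s)\;\ge\;\mathbb E\exp\Big(y(s')-\log\frac{\pi'(a|s)}{\pi(a|s)}\Big)
\;\ge\; e^{(P_{\pi'}y)(s)-D(s)}
\;\ge\; e^{(P_{\pi'}y)(s)}-2D(s).
$$

The first step discards the actions with $\pi'(a|s)=0$. The second is Jensen's inequality. The third uses $e^{-D}\ge1-D$ and $e^{P_{\pi'}y}\le2$. ∎

**Proof of Theorem 4.1.** If $\epsilon=0$, then $J(\pi')=L_\pi(\pi')$ by (2). So assume $\epsilon>0$ and $\mathbb E_{d^\pi}[D]<\infty$. Take $\lambda=\pm\ell/\epsilon$, with either sign, and set

$$
x=\lambda\bar A,\qquad y=\lambda(1-\gamma)\Delta .
$$

Then $|x|\le\ell$. By (2), we also have $|y|\le\ell$ and

$$
y=(1-\gamma)x+\gamma P_{\pi'}y. \tag{8}
$$

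Since $x^n\le x^2\ell^{n-2}$ for $n\ge2$, the exponential series and (3) give

$$
e^x\le1+x+\frac{x^2}{\ell^2}\,(e^\ell-1-\ell)\le1+x+2(1-\ell)D. \tag{9}
$$

Apply convexity of the exponential to (8), and then use (9) and Lemma A.1:

$$
e^y\;\le\;(1-\gamma)e^x+\gamma e^{P_{\pi'}y}
\;\le\;(1-\gamma)(1+x)+\gamma P_\pi e^y+\big(2-2(1-\gamma)\ell\big)D .
$$

The coefficient of $D$ equals $(1-\gamma)\ell c_\gamma$. Move $\gamma P_\pi e^y$ to the left, average over $d^\pi$ using (1) with $f=e^y$, and divide by $1-\gamma$. Together with $1+y\le e^y$, this yields

$$
1+\mathbb E_{\rho_0}[y]\;\le\;\mathbb E_{\rho_0}[e^y]\;\le\;1+\mathbb E_{d^\pi}[x]+\ell c_\gamma\,\mathbb E_{d^\pi}[D].
$$

By the definitions of $x$, $y$ and $L_\pi$,

$$
\mathbb E_{\rho_0}[y]-\mathbb E_{d^\pi}[x]=\lambda(1-\gamma)\big(J(\pi')-L_\pi(\pi')\big).
$$

Taking both signs of $\lambda$ proves (5). ∎

## Appendix B. Proof of the Counterexample and the Lower Bound

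**Proof of Theorem 4.3.** Both parts use the following MDP. The states are $0,\dots,n$ and an absorbing state $\bot$ with zero reward. The process starts at $0$. At state $i$ there are two actions:

- action $+$ pays $1$ and leads to $\min(i+1,n)$;
- action $-$ pays $-1$ and leads to $\bot$.

Let $\pi$ be uniform. Then $V_\pi=0$, $A_\pi=r$ and $\epsilon=1$. Let $\pi'(+|i)=(1+\delta_i)/2$, and let $\pi'=\pi$ at $\bot$. With $0\log0=0$, we have

$$
\bar A(i)=\delta_i,\qquad 2D(i)=(1+\delta_i)\log(1+\delta_i)+(1-\delta_i)\log(1-\delta_i).
$$

The weights $m_i=d^\pi(i)/(1-\gamma)$ are

$$
m_i=(\gamma/2)^i\quad(i<n),\qquad m_n=\frac{(\gamma/2)^n}{1-\gamma/2}.
$$

The values $v_i=V_{\pi'}(i)$ are determined by

$$
v_i=\delta_i+\frac{\gamma(1+\delta_i)}2\,v_{\min(i+1,n)}.
$$

Finally, $J(\pi')=v_0$ and $L_\pi(\pi')=\sum_im_i\delta_i$.

**(i)** Take $\gamma=1/2$, $n=6$, and the $\delta_i$ in the table. The $v_i$ are exact and are computed from the bottom row upward. The last two columns are upper bounds.

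| $i$ | $\delta_i$ | $v_i$ | $m_i$ | $2D(i)\le$ | $10^6\,m_i\cdot2D(i)\le$ |
|---|---|---|---|---|---|
| 0 | 1/100 | 0.024708125 | 1 | 0.000101 | 101 |
| 1 | 1/50 | 0.05825 | 1/4 | 0.000401 | 101 |
| 2 | 1/20 | 3/20 | 1/16 | 0.00251 | 157 |
| 3 | 1/7 | 8/21 | 1/64 | 0.0205 | 321 |
| 4 | 1/3 | 5/6 | 1/256 | 0.114 | 446 |
| 5 | 2/3 | 3/2 | 1/1024 | 0.486 | 475 |
| 6 | 1 | 2 | 1/3072 | 1.387 | 452 |

The surrogate is

$$
L_\pi(\pi')=\frac1{100}+\frac1{200}+\frac1{320}+\frac1{448}+\frac1{768}+\frac1{1536}+\frac1{3072}<0.022636 .
$$

Hence the left-hand side of (4) satisfies

$$
J(\pi')-L_\pi(\pi')>0.002072 .
$$

Since $b_{1/2}=2$, the right-hand side of (4) is

$$
\sum_im_i\cdot2D(i)\le0.002053 .
$$

So (4) fails. For this MDP and these policies, both sides are continuous in $\gamma$, so it also fails for all $\gamma$ close enough to $1/2$.

Negating the rewards reverses the sign of the error, so the one-sided lower bound on $J(\pi')$ contained in (4) fails as well. For an example with continuous states, replace each state by its own unit interval, entered at a uniformly random point. None of the computed quantities changes.

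**(ii)** Take $n=0$ and $\delta_0=1$. Then

$$
J(\pi')=\frac1{1-\gamma},\qquad L_\pi(\pi')=m_0=\frac1{1-\gamma/2},\qquad D(0)=\log2 .
$$

Any admissible constant is therefore at least

$$
\frac{J(\pi')-L_\pi(\pi')}{m_0\log2}=\frac{\gamma}{2(1-\gamma)\log2}.
$$

This completes the proof. ∎

## Appendix C. Proof of the Monotonic Improvement Guarantee

**Proof of Theorem 4.4.** Since $A_\pi$ is bounded, $0<Z(s)<\infty$, and $\pi_{\mathrm{new}}$ is a policy. Take $\pi'=\pi_{\mathrm{new}}$. Using $\mathbb E_{a\sim\pi}[A_\pi(s,a)]=0$, we get

$$
\bar A(s)=\frac1{Z(s)}\,\mathbb E_{a\sim\pi}\Big[A_\pi(s,a)\big(e^{A_\pi(s,a)/C}-1\big)\Big]\ge0,
$$

because $t(e^{t/C}-1)\ge0$ for every real $t$. By (2), $V_{\pi_{\mathrm{new}}}\ge V_\pi$ at every state. Averaging over $\rho_0$ gives $J(\pi_{\mathrm{new}})\ge J(\pi)$.

Now let $\pi'$ be arbitrary, and let $s$ be a state with $D(s)<\infty$. Averaging the identity

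$$
\log\frac{\pi'}{\pi_{\mathrm{new}}}=\log\frac{\pi'}{\pi}-\frac{A_\pi}{C}+\log Z
$$

over $a\sim\pi'(\cdot|s)$ gives

$$
\bar A(s)-C\,D(s)=C\log Z(s)-C\,D_{\mathrm{KL}}[\pi'\Vert\pi_{\mathrm{new}}](s).
$$

Thus $\bar A-CD\le C\log Z$ at every state, trivially so where $D=\infty$, and equality holds for $\pi'=\pi_{\mathrm{new}}$. Averaging over $d^\pi$ shows that $\pi_{\mathrm{new}}$ is a maximizer. ∎
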